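# Optimal Composition of Differential Privacy for Follow the Perturbed Leader in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit policy can be private for its next action given the history, or globally, for its whole sequence of actions. Wang and Zhu (2024) obtain the first guarantee with Follow the Perturbed Leader (FTPL) policies, which reuse every reward at every step, and turn to elimination for the second. This paper asks how much global privacy FTPL policies have on their own.

We consider FTPL policies that are $\epsilon$-private per step and depend on the rewards through their sums, with Bernoulli rewards of variance at least $\sigma^2$. We determine their worst global privacy loss in the high-privacy limit, including the leading constant. It behaves as in advanced composition, with the horizon $T$ replaced by
$$H=\frac{\sqrt2}{\epsilon\sigma}\tanh\frac{\epsilon\sigma T}{\sqrt2}.$$
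Thus, for an additive privacy parameter $\delta_g$, the loss is $O(\sqrt{(\epsilon/\sigma)\log(1/\delta_g)})$ for every horizon and every number of arms, although all actions are published. The algorithm DP-FTPL-New attains the limiting loss to within a factor $2^{1/4}$. If rewards are first rounded at random, the upper bound gives ordinary worst-case differential privacy. In particular, Gaussian Thompson Sampling then needs only a polylogarithmic start phase. We also obtain the corresponding sharp composition theorem for adaptive queries to a running count.

**Keywords:** multi-armed bandits, differential privacy, composition, follow the perturbed leader, Thompson Sampling

## 1. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly pulls one of $N$ arms and observes a random reward. In advertising or clinical trials each reward is the response of a person, and the later choices of the player can reveal it. Differential privacy limits this leakage.

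Wang and Zhu (2024) study two forms of it. The per-step form protects the next action given the history. They achieve it with three FTPL policies: DP-FTPL-Gauss, DP-FTPL-Beta and DP-FTPL-New. The global form protects the entire action vector, on average over the rewards. For this form they design an elimination algorithm in which each observation enters only one estimate.

It is natural to ask whether this change of algorithm is needed. *How private is the whole trajectory of an FTPL policy?* A reward stays in its arm's sum forever, and the policy queries that sum at every step. Composition theorems therefore give a loss of order $\epsilon\sqrt T$, which is useless for long horizons.

We show that only about $1/(\epsilon\sigma)$ of these steps count, where $\sigma^2$ is the reward variance. There are two reasons. First, an FTPL policy reveals information about an arm only in proportion to the probability of pulling it. Second, every pull adds a new random reward to the sum, and the attacker cannot tell a change in an old reward from a fluctuation in the new ones. In $n$ pulls the attacker collects information of order $n\epsilon^2$, while the new rewards hide all but about $1/(n\sigma^2)$ from later steps. The two terms balance at $n=1/(\epsilon\sigma)$.

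To state the result, let all means lie in $[1-\mu,\mu]$, let $\sigma^2=\mu(1-\mu)$, and let $H$ be as in the abstract. In the high-privacy limit, the smallest $\epsilon_g$ for which every $\epsilon$-private FTPL policy guarantees $(\epsilon_g,\delta_g)$-global differential privacy is
$$\epsilon_g=(1+o(1))\,\mu\,\epsilon\sqrt{2H\log\frac{\epsilon\sqrt H}{\delta_g}}.$$
The lower bound is Theorem 4. The upper bound is Theorem 11, which is non-asymptotic. If deterministic rewards are allowed, then $H=T$ and advanced composition cannot be improved. For every $\sigma>0$ the loss is bounded in $T$.

We then apply the result to the three algorithms above (Theorem 6 and Corollary 14), and to repeated private queries to a running count (Theorem 16).

## 2. Related Work

Private stochastic bandits were introduced by Mishra and Thakurta (2015). Basu et al. (2019) call the per-step notion instantaneous privacy and note that it implies $T\epsilon$-global privacy. Advanced composition (Dwork et al., 2010) improves this to order $\epsilon\sqrt{T\log(1/\delta_g)}$, and Kairouz et al. (2015) give the optimal bound for arbitrary mechanisms.

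Globally private algorithms with optimal regret work in batches, so that each reward enters only one noisy statistic (Sajed and Sheffet, 2019; Azize and Basu, 2022; Azize et al., 2025). Hu and Hegde (2022) do the same for Thompson Sampling (TS). Luu (2026) gains privacy by hiding the protected user's arm. Our policies use no batches and hide no action.

For Gaussian TS without batches, Tossou and Dimitrakakis (2018) state a privacy loss of $O(\log^2T)$. Ou et al. (2024) prove $\sqrt{T/(c(b+1))}$-Gaussian differential privacy when each arm is first pulled $b$ times and the sampling variance is multiplied by $c$. These bounds grow with $T$ and concern one perturbation. They do not use randomness in the rewards.

The use of data randomness for privacy goes back to noiseless and distributional privacy (Bhaskar et al., 2011; Bassily et al., 2013). Our proof also draws on three earlier ideas.

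- Charging privacy only to steps that hit a specified outcome is the target-charging technique of Cohen and Lyu (2023). Here it would replace $T$ by the number of pulls of an arm, which is still linear in $T$ for the best arm.
- Absorbing a shift gradually into later noise underlies privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022). Those results release only the last iterate.
- The hyperbolic tangent solves the Riccati equation of linear Gaussian filtering (Kalman and Bucy, 1961). We show that the same equation governs the worst case over adaptive, nonlinear observations of a discrete sum, where the observations also decide when the sum is updated.

## 3. Model Setting

### 3.1 Multi-armed Bandit Problems

There are $N\ge2$ arms and $T$ steps. At step $t$ the player pulls $i(t)\in[N]$ and observes an independent Bernoulli reward $x(t)$ with mean $\mu_{i(t)}$. Let $N_i(t)$ and $R_i(t)$ be the number of pulls and the total reward of arm $i$ before step $t$. Let $\boldsymbol a=(i(1),\dots,i(T))$ be the action vector.

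For $\mu\in[\frac12,1]$, let $\mathcal I_\mu$ be the set of instances with all means in $[1-\mu,\mu]$, and put $\sigma^2=\mu(1-\mu)$. Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon P'(S)+\delta$ and $P'(S)\le e^\epsilon P(S)+\delta$ for all events $S$. Throughout, $\epsilon>0$, and $\Lambda$ denotes a fresh random variable with density $\frac12e^{-|x|}$.

### 3.2 Per-step Differential Privacy and FTPL Policies

**Definition 1** *A policy is $(\epsilon,\delta)$-private per step if the laws of $i(t)$ given any two histories that differ in one reward are $(\epsilon,\delta)$-close.*

**Definition 2** *An FTPL policy draws independent samples $\theta_1(t),\dots,\theta_N(t)$ at step $t$ and pulls the arm with the largest one. The distribution function of $\theta_i(t)$ is continuous and is determined by $i$, the past actions and $R_i(t)$. The policy is $(\epsilon,\delta)$-FTPL if the distribution functions $F,F'$ for any two adjacent values of $R_i(t)$ in $\{0,\dots,N_i(t)\}$ satisfy*
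$$F\le e^\epsilon F'+\delta,\qquad 1-F\le e^\epsilon(1-F')+\delta. \tag{1}$$

Eq. (1) is the condition in Lemma 8 of Wang and Zhu (2024), and it implies Definition 1. A start phase with prescribed pulls fits Definition 2, by using samples with disjoint supports.

### 3.3 Global Differential Privacy

A *data-revision rule* $\mathcal R$ specifies probabilities $p_t(a)$. If arm $a$ is pulled at step $t$, then with probability $p_t(a)$, independently of the reward, the reward is replaced by a bit of the rule's choice.

**Definition 3** *A policy guarantees $(\epsilon_g,\delta_g)$-global differential privacy on $\mathcal I_\mu$ if*
$$\Pr\nolimits_I[\boldsymbol a\in S]\le e^{\epsilon_g}\Pr\nolimits_{I,\mathcal R}[\boldsymbol a\in S]+\delta_g$$
*for all $I\in\mathcal I_\mu$, all $S\subseteq[N]^T$ and all rules with $\sum_tp_t(a_t)\le1$ for every $(a_1,\dots,a_T)\in S$.*

This is the definition of Wang and Zhu (2024), with the class of instances as a parameter. They require it on all instances, which for Bernoulli rewards is the case $\mu=1$.

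Our bounds use the functions
$$H(\epsilon,s,T)=\frac{\tanh(\epsilon sT)}{\epsilon s},\qquad J(\epsilon,s,T)=\epsilon^2H(\epsilon,s,T),$$
with $H=T$ when $s=0$. For $s>0$ we have $J(\epsilon,s,\infty)=\epsilon/s$. We write the additive parameter as $\delta_g=\sqrt Je^{-L}$. Asymptotic statements refer to any sequence of parameters with
$$L\to\infty,\qquad L/H\to0,\qquad JL\to0. \tag{2}$$
These conditions say that $\delta_g$ is small compared with the privacy loss, that advanced composition over $H$ steps beats basic composition, and that the loss is small. They imply $H\to\infty$ and $\epsilon\to0$. The value of $\mu$ may vary along the sequence.

## 4. Privacy Loss Lower Bound

We begin with the lower bound, against which the later guarantees can be measured.

**Theorem 4** *Let $J=J(\epsilon,\sigma/\sqrt2,T)$ and assume Eq. (2). If every two-arm $(\epsilon,0)$-FTPL policy guarantees $(\epsilon_g,\sqrt Je^{-L})$-global differential privacy on $\mathcal I_\mu$, then*
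$$\epsilon_g\ge(1-o(1))\,\mu\sqrt{2JL}.$$

All our lower bounds reduce to testing the starting point of a random walk. For an integer $k\ge0$, let $z_1=\epsilon k$ and $z_{t+1}=z_t+\epsilon\eta_t$. The observation $\xi_t$ and the increment $\eta_t$ follow one of three models. Here $X_t$ is a fresh Bernoulli$(\mu)$ bit and $E_t$ is a fresh exponential variable with mean one.

| Model | $\xi_t$ | $\eta_t$ | $s$ |
|---|---|---|---|
| (a) | $\operatorname{sign}(z_t+\Lambda)$ | $\mathbb I[\xi_t=1](X_t-\mu)$ | $\sigma/\sqrt2$ |
| (b) | $1-e^{-z_t}E_t$ | $X_t-\mu$ | $\sigma$ |
| (c) | $\operatorname{sign}(z_t+\Lambda)$ | $X_t-\mu$ | $\sigma$ |

Let $Q_k$ be the law of $(\xi_1,\dots,\xi_m)$. The next lemma is proved in Appendix A.

**Lemma 5** *In any of these models, let $J=J(\epsilon,s,m)$ and assume Eq. (2). Suppose that $\epsilon'\ge0$, $\delta'=O(\sqrt Je^{-L})$, and $Q_{k+1}(S)\le e^{\epsilon'}Q_k(S)+\delta'$ for all $k$ and $S$. Then $\epsilon'\ge(1-o(1))\sqrt{2JL}$.*

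**Proof** (of Theorem 4) Let all arms have mean $\mu$, and consider a policy that first pulls arm 1. Let $P^b$ be the law of $\boldsymbol a$ given $x(1)=b$. The rule that sets the first reward to 0 gives $\mu P^1(S)+(1-\mu)P^0(S)\le e^{\epsilon_g}P^0(S)+\delta_g$. Since $1+(e^{\epsilon_g}-1)/\mu\le e^{\epsilon_g/\mu}$, we get
$$P^1(S)\le e^{\epsilon_g/\mu}P^0(S)+2\delta_g. \tag{3}$$

Fix $k\ge0$ and $\iota>0$. After the first step, let
$$\theta_1(t)=\epsilon\big(k+R_1(t)-\mu(N_1(t)-1)\big)+\Lambda,$$
and let $\theta_2(t)$ be uniform on $[0,\iota]$. This policy is $(\epsilon,0)$-FTPL. Encode each pull after the first as $+1$ for arm 1 and $-1$ for arm 2. As $\iota\to0$, the law $P^b$ converges to $Q_{k+b}$ in model (a), with $m=T-1$. Hence Eq. (3) holds for $Q_{k+1}$ and $Q_k$, for every $k$.

Replacing $T$ by $T-1$ changes $H$ by at most one. Lemma 5 therefore gives $\epsilon_g/\mu\ge(1-o(1))\sqrt{2JL}$. ■

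The policy in this proof is designed to leak. The next theorem, proved in Appendix B, shows that an existing learning algorithm leaks almost as much.

**Theorem 6** *Let $\mu<1$, $L\to\infty$ and $\epsilon L/\sigma\to0$. Suppose that DP-FTPL-New with parameters $(\epsilon,0)$ guarantees $(\epsilon_g,\sqrt{\epsilon/\sigma}\,e^{-L})$-global differential privacy on $\mathcal I_\mu$ for all $N$ and $T$. Then*
$$\epsilon_g\ge(1-o(1))\,\mu\sqrt{2\epsilon L/\sigma}.$$

**Remark 7** *For long horizons, Theorem 4 has $J\approx\sqrt2\epsilon/\sigma$. The two lower bounds then differ by the factor $2^{1/4}<1.19$.*

## 5. Sufficient Conditions for Global Differential Privacy

We first bound the effect of changing one bit of a hidden sum. We then pass from one change to general data-revision rules.

### 5.1 Single Revision Case

A *counting mechanism* has a hidden counter $R$, which starts at $R_0$ or $R_0+1$. At each step $t\le T$ it outputs $y_t\sim q_t(\cdot\mid y_{<t},R)$. The outputs $y_{\le t}$ determine whether there is an *arrival* at step $t$. If there is, they also determine a number $m_t$ with $m_t(1-m_t)\ge\sigma^2$, and a fresh hidden Bernoulli$(m_t)$ bit is added to $R$. A counter value is *feasible* if it lies between $R_0$ and $R_0+1+n$, where $n$ is the number of arrivals so far.

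**Definition 8** *Let $r\in(0,1]$. The mechanism is $(\beta,\delta,r)$-stable if the following holds for every $y_{<t}$ and every ordered pair of adjacent feasible values $R,R'$, with output laws $q,q'$. There is a probability density $\ell$ with respect to $q$ such that $\ell q$ is within total variation distance $\delta$ of $q'$, and*
$$|\ell-1|\le\beta,\qquad \mathbb E_q(\ell-1)^2\le\frac{\beta^2}{r}\Pr\nolimits_q[\text{arrival}].$$

**Lemma 9** *Consider a $(\beta,\delta,r)$-stable mechanism. Let $s=\sigma\sqrt r$, and let $J=J(\beta,s,T')<\infty$ for some $T'\in[T,\infty]$. Let $L\ge1$ satisfy*
$$\nu\triangleq\max\{\beta,J\}\sqrt{2L/J}\le\frac1{30}. \tag{4}$$
*Then the laws of $(y_1,\dots,y_T)$ from the two starting values are $(\epsilon',\delta')$-close, where*
$$\epsilon'=e^{20\nu}\sqrt{2JL},\qquad \delta'=\sqrt{\frac J{2L}}\,e^{-L}+T\delta. \tag{5}$$

The idea is to treat the extra unit in the counter as a token, which is eventually passed off as one of the later bits. The time at which this happens is random and hidden, so its cost is spread over many arrivals.

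**Proof** Let $P$ and $P'$ be the laws of the runs from $R_0$ and $R_0+1$. It suffices to prove $P'(S)\le e^{\epsilon'}P(S)+\delta'$ for events $S$ of the outputs. The other inequality follows by replacing $R$ with the number of arrivals minus $R$, which complements the bits and exchanges the two starting values.

Put $\alpha=\sqrt{2L/J}$ and $\rho=\max\{\beta,J\}$, so that $\nu=\alpha\rho$. Since $\nu\ge\alpha J=2L/\alpha$, we have $1/\alpha\le\nu/2$. In particular $\alpha\ge2$ and $\rho\le\nu/2$.

Let $j_t=J(\beta,s,T'-t+1)$ and $\kappa_t=\sigma^2j_t$. The function $f=J(\beta,s,\cdot)$ is concave and satisfies $f'=\beta^2-s^2f^2\ge0$. Hence $j_1=J$ and
$$0\le\beta^2-s^2j_t^2\le j_t-j_{t+1}\le\beta^2. \tag{6}$$
This also holds for $T'=\infty$, where $j_t=\beta/s$.

*Step 1: an auxiliary process.* We define a process $Q$ that produces outputs and *displayed* bits. Let $R$ be $R_0$ plus the sum of the displayed bits. There is also a hidden token $K$, initially 1.

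- If $K=0$, the output is drawn from $q=q_t(\cdot\mid y_{<t},R)$. If $K=1$, it is drawn from $\ell q$, where $\ell$ belongs to the pair $(R,R+1)$.
- At an arrival, a true Bernoulli$(m_t)$ bit is drawn. If $K=1$ and the true bit is 0, then with probability $\kappa_t/(1-m_t)$ we display 1 and set $K=0$. Otherwise we display the true bit.

This probability is at most $j_t\le1$. When $\sigma=0$, all ratios with numerator $\kappa_t$ are read as zero.

At all times, $R+K$ equals $R_0+1$ plus the sum of the true bits. If we used $q_t(\cdot\mid y_{<t},R+1)$ in place of $\ell q$, the outputs would therefore have law $P'$. Coupling step by step gives
$$P'(S)\le Q(S)+T\delta. \tag{7}$$

Let $Z$ be the density of the outputs and displayed bits so far under $Q$, with respect to the outputs and bits under $P$. Let $h\le Z$ be the part of this density with $K=1$, and let $v=h/Z$. Initially $Z=v=1$. Each output and each bit causes an update
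$$Z\to Z(1+vA),\qquad h\to h(1+B).$$
From now on, expectations are taken under $P$, given the past.

- For an output, $A=B=\ell-1$.
- For a bit, $A=\kappa_t/m_t$ if the bit is 1 and $A=-\kappa_t/(1-m_t)$ if it is 0, and $B=\min\{A,0\}$. Thus $\mathbb EB=-\sigma^2j_t$ and $\mathbb EA^2\le\sigma^2j_t^2$.

In both cases $\mathbb EA=0$, $|A|\le\rho$ and $|B-vA|\le|A|$.

*Step 2: one update.* Let $\Gamma=\frac12\alpha^2e^{12\nu}$ and $G=e^{7\nu}\Gamma\le\alpha^2$. During step $t$ we use the potential
$$\Phi=Z^\alpha\exp(cv^2),\qquad c=Gj_t\le\alpha\nu.$$
Write $\Phi_+,v_+$ for the values after an update. With $d=B-vA$, we have $v_+^2=v^2(1+w)$, where
$$w=\frac{2d}{1+vA}+\frac{d^2}{(1+vA)^2}.$$
As $|d|\le|A|\le1/60$, it follows that $w\le2d+4A^2$ and $|w|\le3|A|$. Therefore
$$\Phi_+/\Phi=(1+vA)^\alpha e^{cv^2w}\le e^D,\qquad D=\alpha vA+cv^2w,$$
and $|D|\le\alpha(1+3\nu)v|A|\le2\nu$. Using $e^D\le1+D+\frac12D^2e^{|D|}$ and $4c+\frac12\alpha^2e^{8\nu}\le\Gamma$, we obtain
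$$\mathbb E\Phi_+-\Phi\le\Phi v^2\left(2c\,\mathbb EB+\Gamma\,\mathbb EA^2\right). \tag{8}$$
We also have the pointwise bound
$$\Phi_+v_+^2\ge(1-\rho)^\alpha e^{-3c\rho}(1-3\rho)\,\Phi v^2\ge e^{-3\nu}\Phi v^2, \tag{9}$$
because the three factors are at least $e^{-1.1\nu}$, $e^{-0.1\nu}$ and $e^{-1.6\nu}$.

*Step 3: one time step.* Let $\Psi$ be the value of $\Phi v^2$ at the start of step $t$. Let $p$ be the conditional probability of an arrival, and put $u=\min\{1,p/r\}$. The potential changes in three ways.

First, the output has $\mathbb EB=0$ and $\mathbb EA^2\le\beta^2u$. By Eq. (8), it changes $\Phi$ in expectation by at most $\Gamma u\beta^2\Psi$.

Second, if there is an arrival, the bracket in Eq. (8) is at most $(-2G+\Gamma)\sigma^2j_t^2\le-G\sigma^2j_t^2$. By Eq. (9) and $p\sigma^2\ge us^2$, the expected change is at most
$$-pG\sigma^2j_t^2e^{-3\nu}\Psi\le-\Gamma us^2j_t^2\Psi.$$

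Third, replacing $j_t$ by $j_{t+1}$ multiplies $\Phi$ by $e^{-g}$, where $g=G(j_t-j_{t+1})v^2\le\alpha^2\beta^2\le\nu$. We have $1-e^{-g}\ge ge^{-\nu}$. By Eq. (6) and at most two uses of Eq. (9), the change is at most
$$-e^{-7\nu}G(\beta^2-s^2j_t^2)\Psi=-\Gamma(\beta^2-s^2j_t^2)\Psi.$$

The sum of the three bounds is $\Gamma(u-1)(\beta^2-s^2j_t^2)\Psi\le0$. Hence $\Phi$, taken at the start of each step, is a supermartingale. The final density therefore satisfies
$$\mathbb E_PZ^\alpha\le e^{GJ}=\exp(Le^{19\nu}).$$

*Step 4: from moments to privacy.* We use the usual conversion of a Rényi bound (Mironov, 2017; Canonne et al., 2020). Since $(y-1)_+\le y^\alpha/\alpha$ for $y\ge0$,
$$Q(S)-e^{\epsilon'}P(S)\le\mathbb E_P(Z-e^{\epsilon'})_+\le\frac1\alpha\exp\left(Le^{19\nu}-(\alpha-1)\epsilon'\right).$$
Here $(\alpha-1)\epsilon'=2L(1-1/\alpha)e^{20\nu}\ge2Le^{19\nu}$, so the right side is at most $e^{-L}/\alpha$. Together with Eq. (7), this proves the lemma. ■

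### 5.2 Data-revision Rule Case

Fix a history that ends with the choice of $i(\tau)$. For $b\in\{0,1\}$, let $P^b$ be the law of $\boldsymbol a$ when $x(\tau)$ is set to $b$ and the game continues without revisions.

**Lemma 10** *Suppose that $P^0$ and $P^1$ are $(\epsilon',\delta')$-close for every such history and every instance in $\mathcal I_\mu$. Then the policy guarantees $(\epsilon_g,\delta')$-global differential privacy on $\mathcal I_\mu$, with $e^{\epsilon_g}=1+\mu(e^{\epsilon'}-1)$.*

**Proof** Fix $I$, $S$ and $\mathcal R$ as in Definition 3. Replace the revision probabilities recursively by $\bar p_t=\min\{p_t(i(t)),1-\sum_{u<t}\bar p_u\}$. This does not change the probability of any vector in $S$, and now $\sum_t\bar p_t\le1$ on every path.

Consider the revised run just after $i(t)$ is chosen. Let $V_t$ be the probability of $S$ if no further revision were made, and let $V_{T+1}=\mathbb I[\boldsymbol a\in S]$. Then $V_t$ is an average of $P^0(S)$ and $P^1(S)$ with both weights at most $\mu$. Hence $V_t\le e^{\epsilon_g}\min_bP^b(S)+\delta'$. Given the past,
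$$\mathbb EV_{t+1}\ge(1-\bar p_t)V_t+\bar p_te^{-\epsilon_g}(V_t-\delta')\ge e^{-\epsilon_g\bar p_t}V_t-\bar p_te^{-\epsilon_g}\delta',$$
where the second inequality uses convexity of the exponential. Multiply by $\exp(\epsilon_g\sum_{u\le t}\bar p_u)\le e^{\epsilon_g}$, take expectations and sum over $t$. This gives $e^{\epsilon_g}\mathbb EV_{T+1}\ge\mathbb EV_1-\delta'$. Finally, $\mathbb EV_1=\Pr_I[\boldsymbol a\in S]$ and $\mathbb EV_{T+1}=\Pr_{I,\mathcal R}[\boldsymbol a\in S]$. ■

## 6. Global Differential Privacy of FTPL Policies

### 6.1 General FTPL Policies

**Theorem 11** *Let $\pi$ be an $(\epsilon,\delta)$-FTPL policy with any number of arms. Let $\beta=e^\epsilon-1$ and $J=J(\beta,\sigma/\sqrt2,T')<\infty$, where $T'\in[T,\infty]$. Let $L\ge1$ satisfy Eq. (4), and define $\epsilon',\delta'$ by Eq. (5).*

*(i) The policy guarantees $(\log(1+\mu(e^{\epsilon'}-1)),\delta')$-global differential privacy on $\mathcal I_\mu$.*

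*(ii) Let the rewards be given by an arbitrary table $(x_{t,i})\in[0,1]^{T\times N}$. Replace each observed reward $x$ by a fresh Bernoulli bit with mean $1-\mu+(2\mu-1)x$ before passing it to $\pi$. Then the laws of $\boldsymbol a$ for any two tables that differ in one row are $(\epsilon',\delta')$-close.*

**Proof** In both parts, the bit observed at a step has a mean in $[1-\mu,\mu]$ that is determined by the step and the arm. Fix a history ending with $i(\tau)=i$. The remaining steps form a counting mechanism with counter $R_i(t)$. Its output at step $t$ consists of the samples of all the other arms, the action $i(t)$, and the observed bit if $i(t)\ne i$. An arrival is a pull of arm $i$. We pad the mechanism to $T$ steps with empty outputs.

We check that it is $(\beta,\delta,\frac12)$-stable. Given the past outputs, the law of the other samples does not depend on the counter. Condition on these samples, and let $\theta^*$ be their maximum. For two adjacent counter values, arm $i$ is pulled with probabilities $p=1-F(\theta^*)$ and $p'=1-F'(\theta^*)$.

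If $p'\ge p$, Eq. (1) gives $p'-p\le\beta p+\delta$ and $p'-p\le\beta(1-p')+\delta\le\beta(1-p)+\delta$. The case $p'\le p$ is symmetric. Thus
$$|p'-p|\le\beta\min\{p,1-p\}+\delta.$$
Choose $\tilde p$ between $p$ and $p'$ with $|\tilde p-p|\le\beta\min\{p,1-p\}$ and $|\tilde p-p'|\le\delta$. Let $\ell=\tilde p/p$ if arm $i$ is pulled and $\ell=(1-\tilde p)/(1-p)$ otherwise, with $\ell=1$ when $p\in\{0,1\}$. Then $|\ell-1|\le\beta$, and for $0<p<1$,
$$\mathbb E(\ell-1)^2=\frac{(\tilde p-p)^2}{p(1-p)}\le\beta^2\frac{\min\{p,1-p\}}{\max\{p,1-p\}}\le2\beta^2p.$$
Once we know whether arm $i$ is pulled, the law of the rest of the output does not depend on the counter. Averaging over the other samples proves stability.

The outputs contain the actions, so Lemma 9 shows that $P^0$ and $P^1$ are $(\epsilon',\delta')$-close. Part (i) now follows from Lemma 10.

For part (ii), let the tables differ in row $\tau$. The history up to the choice of $i(\tau)$ has the same law under both tables. Given this history, both laws of $\boldsymbol a$ are mixtures of $P^0$ and $P^1$. Any two such mixtures are $(\epsilon',\delta')$-close, and we average over the history. ■

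**Corollary 12** *Let $J=J(\epsilon,\sigma/\sqrt2,T)$ and assume Eq. (2). The smallest $\epsilon_g$ for which all $(\epsilon,0)$-FTPL policies guarantee $(\epsilon_g,\sqrt Je^{-L})$-global differential privacy on $\mathcal I_\mu$ is $(1+o(1))\mu\sqrt{2JL}$.*

**Proof** The lower bound is Theorem 4. For the upper bound, take $T'=T$ in Theorem 11. We have $J\le J(\beta,\sigma/\sqrt2,T)\le(\beta/\epsilon)^2J$ and $\beta/\epsilon\to1$, so Eq. (2) gives $\nu\to0$. Hence $\epsilon'=(1+o(1))\sqrt{2JL}\to0$, and eventually $\delta'\le\sqrt Je^{-L}$. ■

**Remark 13** *The restrictions in Theorem 11 are needed. In each example below, arm 1 is pulled first and has mean $\frac12$.*

- *The term $T\delta$ has the right order. Let arm 2 be pulled afterwards, except that $\theta_1(t)$ jumps above it with probability $\delta$ whenever $R_1(t)\ge1$. This is an $(\epsilon,\delta)$-FTPL policy. Arm 1 is pulled again with probability $\frac12(1-(1-\delta)^{T-1})$, but never if the first reward is revised to 0.*
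- *The rewards must enter through their sum. The samples $\theta_1(t)=\epsilon x(1)+\Lambda$ and $\theta_2(t)=\Lambda$ satisfy Eq. (1) for histories that differ in one reward. Yet the frequency of arm 1 reveals $x(1)$ as $T\to\infty$.*
- *Definition 1 alone is not enough, even for policies based on sums. A policy that keeps choosing between arms 2 and 3 by the sign of $\epsilon R_1(t)+\Lambda$ also reveals $x(1)$.*

### 6.2 DP-FTPL-Gauss, DP-FTPL-Beta and DP-FTPL-New

DP-FTPL-Gauss is TS with samples from $\mathcal N(R_i/N_i,2/N_i)$ after a start phase. DP-FTPL-Beta uses Beta samples with added pseudo-counts, also after a start phase. DP-FTPL-New with $\delta=0$ pulls arms $1,\dots,N$ once each and then uses
$$\theta_i(t)=\frac{\epsilon R_i(t)+\log(T/2)+\Lambda}{\epsilon N_i(t)}+\sqrt{\frac{\log T}{N_i(t)}}. \tag{10}$$

**Fact 1** *(Wang and Zhu, 2024, proofs of Theorems 11, 13 and 16) With parameters $(\epsilon,\delta)$, these algorithms satisfy Eq. (1). The first two require $\delta>0$. For $\epsilon\le1$ and $\delta\le\frac12$, their start phases have $O(\epsilon^{-2}\log(1/\delta))$ pulls per arm.*

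**Corollary 14** *Let $\mu<1$, $0<\epsilon_g\le\frac1{15}$ and $0<\delta_g\le\frac12$. Run any of the three algorithms with*
$$\epsilon=\frac{\sigma\epsilon_g^2}{16\log(2/\delta_g)},\qquad\delta\le\frac{\delta_g}{2T}.$$
*Then it guarantees $(\epsilon_g,\delta_g)$-global differential privacy on $\mathcal I_\mu$. With the rounding of Theorem 11(ii), it is $(\epsilon_g,\delta_g)$-differentially private for arbitrary reward tables.*

**Proof** Take $T'=\infty$ and $L=\log(2/\delta_g)$. Then $\beta\le J=\sqrt2\beta/\sigma\le\epsilon_g^2/(8L)$, so $\nu=\sqrt{2JL}\le\epsilon_g/2\le1/30$. Hence $\epsilon'\le e^{2/3}\nu\le\epsilon_g$ and $\delta'\le e^{-L}+T\delta\le\delta_g$. ■

**Remark 15** *Rounding with $\mu=\frac34$ halves every gap, so the known regret bounds of these algorithms keep their order. Gaussian TS then becomes differentially private in the worst case with*
$$O\left(\epsilon_g^{-4}\log^2(1/\delta_g)\log(T/\delta_g)\right)$$
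*initial pulls per arm and a constant variance multiplier. The bound of Ou et al. (2024), which uses no rounding, needs $c(b+1)=\Omega(T)$ for a constant privacy level.*

*Batched algorithms still have smaller regret bounds, with a privacy term of order $N\log T/\epsilon_g$. Theorem 6 shows that the quadratic dependence of $\epsilon$ on $\epsilon_g$ in Corollary 14 is unavoidable for DP-FTPL-New.*

## 7. Repeated Queries to a Running Count

Lemma 9 also gives a composition theorem outside bandits. A counter starts at a private bit $b$. At each of $T$ steps, an analyst adaptively chooses a mechanism whose output laws at adjacent integers are $(\epsilon,0)$-close, and sees its output on the counter. A hidden Bernoulli$(\mu)$ bit is then added to the counter.

**Theorem 16** *Let $J=J(\epsilon,\sigma,T)=\frac\epsilon\sigma\tanh(\epsilon\sigma T)$ and assume Eq. (2). The smallest $\epsilon'$ for which the transcripts for $b=0$ and $b=1$ are $(\epsilon',\sqrt Je^{-L})$-close for every analyst is $(1+o(1))\sqrt{2JL}$. The Laplace mechanism attains this value asymptotically.*

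**Proof** Every step has an arrival, and the likelihood ratio between adjacent counter values lies in $[e^{-\epsilon},e^\epsilon]$. The mechanism is therefore $(e^\epsilon-1,0,1)$-stable. The upper bound follows from Lemma 9, as in Corollary 12.

For the lower bound, let $y_t=R+\Lambda/\epsilon$. For each $k\ge0$, the variables $\operatorname{sign}(y_t+k-\mu(t-1))$ have law $Q_{k+b}$ in model (c). Closeness is preserved by this post-processing, so Lemma 5 applies. ■

## 8. Conclusions

For FTPL policies with random rewards, per-step privacy implies global privacy at a level that does not depend on the horizon or the number of arms. The loss grows as in advanced composition for about $1/(\epsilon\sigma)$ steps and then saturates. Our upper and lower bounds agree in the leading constant throughout this transition. Reusing observations is therefore compatible with global privacy, provided the per-step parameter is of the order of the square of the global one, up to the variance and logarithmic factors in Corollary 14. The exact constant for DP-FTPL-New itself remains open within the factor $2^{1/4}$.

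## Appendix A. Proof of Lemma 5

We use two standard facts.

**Fact 2** *(Freedman, 1975) Let $M_t$ be a martingale starting at 0, with increments at most 1 in absolute value and conditional variances that sum to at most $V$. Then $\Pr[\max_t|M_t|\ge y]\le2\exp(-y^2/(2V+2y))$.*

**Fact 3** *(Gärtner–Ellis theorem; Dembo and Zeitouni, 1998, Theorem 2.3.6) Suppose that $L\to\infty$ and that a sequence of random variables $Y$ satisfies $L^{-1}\log\mathbb Ee^{\lambda LY}\to\lambda^2/2$ for every real $\lambda$. Then $L^{-1}\log\Pr[Y>y]\to-y^2/2$ for every $y>0$.*

**Proof** Fix $C\ge1$ and $\gamma\in(0,1)$, and let $\omega=\epsilon s$. Implied constants may depend on $C$ and $\gamma$. We use only the first $n=\min\{m,\lceil C/\omega\rceil\}$ observations, with $n=m$ if $\omega=0$. Put $\bar J=J(\epsilon,s,n)$. Then
$$\omega n=O(1),\qquad J\tanh C\le\bar J\le J,\qquad\bar J=\Theta(\epsilon^2n).$$
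By Eq. (2), $n\to\infty$ and $\zeta\triangleq\sqrt{L/n}\to0$. Let $k^*=\lceil\gamma\sqrt{2L/\bar J}\rceil$. Then $k^*\to\infty$ and $\epsilon k^*=O(\zeta)$. We consider the walks with $k\in\{0,k^*\}$.

*The test statistic.* Define
$$c_t=\epsilon\frac{\cosh(\omega(n-t))}{\cosh(\omega n)},\qquad b_t=\epsilon\sum_{u=t+1}^nc_u=\epsilon^2\frac{\sinh(\omega(n-t))}{\omega\cosh(\omega n)}+O(\epsilon^2),$$
with the limiting interpretation at $\omega=0$. Comparing sums with integrals and using $\cosh^2x+\sinh^2x=\cosh2x$, we get
$$b_0=(1+o(1))\bar J,\qquad\sum_{t=1}^n(c_t^2+s^2b_t^2)=(1+o(1))\bar J. \tag{11}$$

Let $g(z)=\mathbb E[\xi_t\mid z_t=z]$. It equals $\operatorname{sign}(z)(1-e^{-|z|})$ in models (a) and (c), and $1-e^{-z}$ in model (b). In all cases $g(z)=z+O(z^2)$ near zero. Since $z_t=\epsilon(k+\sum_{u<t}\eta_u)$, the statistic $W=\sum_{t\le n}c_t\xi_t$ satisfies
$$W=kb_0+M+\sum_{t\le n}c_t(g(z_t)-z_t),\qquad M=\sum_{t\le n}\big(c_t(\xi_t-g(z_t))+b_t\eta_t\big). \tag{12}$$

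*The walk stays near zero.* Let $y=\zeta^{3/4}/\epsilon$, and let $\mathcal G$ be the event that $|\sum_{u\le t}\eta_u|\le y$ for all $t\le n$. The increments $\eta_t$ are conditionally centered, with conditional variance at most $2s^2$. Moreover,
$$\frac{s^2nL}{y^2}=(\omega n)^2\zeta^{1/2}\to0,\qquad\frac Ly=\zeta^{1/4}\epsilon\sqrt{nL}\to0.$$
By Fact 2, eventually $\Pr[\neg\mathcal G]\le e^{-2L}$. On $\mathcal G$ we eventually have $|z_t|\le2\zeta^{3/4}$. The last sum in the expression for $W$ is then $O(\epsilon n\zeta^{3/2})=o(\sqrt{\bar JL})$.

*The tail of $M$.* As $u,w,z\to0$, uniformly in $\mu$,
$$\log\mathbb E\left[e^{u(\xi_t-g(z))+w\eta_t}\,\middle|\,z_t=z\right]=(1+o(1))\frac{u^2+s^2w^2}2. \tag{13}$$
To see this, note that a centered variable $Y$ with $|Y|\le a\le1$ has $\log\mathbb Ee^Y=\frac12(1+O(a))\mathbb EY^2$. In models (a) and (c), $\xi_t$ and $\eta_t$ are bounded and uncorrelated, with variances $1+o(1)$ and $(1+o(1))s^2$. In model (b) they are independent, $\eta_t$ is bounded with variance $s^2$, and $\xi_t$ contributes $ue^{-z}-\log(1+ue^{-z})$.

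Starting from the first $t$ with $|z_t|>2\zeta^{3/4}$, replace the terms of $M$ by independent centered Gaussians with variances $c_t^2+s^2b_t^2$. The resulting sum $\tilde M$ equals $M$ on $\mathcal G$.

We have $c_t\sqrt{L/\bar J}=O(\zeta)$ and $b_t\sqrt{L/\bar J}=O(\sqrt{\bar JL})$, and both tend to zero. We can therefore apply Eq. (13) to each term by successive conditioning. With Eq. (11), this shows that $\tilde M/\sqrt{\bar JL}$ satisfies the hypothesis of Fact 3. Hence, for each fixed $a>0$,
$$\Pr\left[\tilde M>a\sqrt{2\bar JL}\right]=e^{-(a^2+o(1))L}.$$
By monotonicity, the same holds with $a+o(1)$ in place of $a$ on the left.

*Conclusion.* Let $S=\{W>\sqrt{2\bar JL}\}$. Since $k^*b_0=(\gamma+o(1))\sqrt{2\bar JL}$, Eq. (12) gives
$$Q_0(S)=e^{-(1+o(1))L},\qquad Q_{k^*}(S)=e^{-((1-\gamma)^2+o(1))L}.$$
Applying the hypothesis $k^*$ times yields $Q_{k^*}(S)\le e^{k^*\epsilon'}(Q_0(S)+k^*\delta')$, where $k^*\delta'=O(\sqrt Le^{-L})$. Thus $k^*\epsilon'\ge(2\gamma-\gamma^2-o(1))L$, and
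$$\epsilon'\ge\left(1-\frac\gamma2-o(1)\right)\sqrt{2JL\tanh C}.$$
The lemma follows by letting $\gamma\to0$ and $C\to\infty$. ■

## Appendix B. Proof of Theorem 6

**Proof** Fix $\epsilon$, $\mu$ and $L$, and let $m=\lceil L/(\epsilon\sigma)\rceil$. Give every arm mean $\mu$. The first pull is on arm 1, so Eq. (3) holds for all $N$ and $T$. We let $T\to\infty$ and then $N\to\infty$, with the other parameters fixed.

*Long horizon.* As $T\to\infty$, the difference between the deterministic terms in Eq. (10) for two distinct pull counts tends to infinity, in favor of the smaller count. The law of the first $N(m+1)$ actions therefore converges to that of the following procedure.

After the initial pulls there are $m$ cycles, and each arm is pulled once in each cycle. In cycle $n$, let $S_{j,n}$ be the sum of the first $n$ rewards of arm $j$. At each step the procedure pulls, among the arms not yet pulled in this cycle, the one with the largest $\epsilon S_{j,n}+\Lambda$, using fresh independent perturbations. Eq. (3) passes to this limit.

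*One cycle.* Condition on the reward sequences of all arms. The cycles are then independent. In cycle $n$, put $w_j=e^{\epsilon S_{j,n}}\in[1,e^{\epsilon m}]$, and suppose that $d$ arms remain, with $d$ large.

For $x\ge x_0\triangleq\frac34\log d$, the score of arm $j$ has density $f_j(x)=\frac12w_je^{-x}$ and distribution function $F_j(x)=1-f_j(x)$. The probability that arm $j$ wins with a score above $x_0$ is
$$\int_{x_0}^\infty\frac{f_j(x)}{F_j(x)}\prod_lF_l(x)\,dx=c\,w_j\left(1+O(d^{-3/4})\right),$$
where $c$ does not depend on $j$. The probability that all scores are below $x_0$ is at most $\exp(-d^{1/4}/2)$. Normalizing, arm $j$ wins with probability
$$\frac{w_j}{\sum_lw_l}\left(1+O(d^{-3/4})\right).$$

Compare this with a race in which the arms finish at independent exponential times with rates $w_j$. There the next arm to finish is $j$ with probability exactly $w_j/\sum_lw_l$. The $\chi^2$-divergence between the two choices, and hence their Kullback–Leibler divergence, is $O(d^{-3/2})$. Its sum over $d\ge\sqrt N$ tends to zero. By the chain rule and Pinsker's inequality, the order of all but the last $\lceil\sqrt N\rceil$ pulls is within total variation distance $o(1)$ of the order in the race.

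*Many arms.* Let $U_n$ be the fraction of the other arms pulled after arm 1 in cycle $n$. The truncated order determines $U_n$ up to $O(N^{-1/2})$. Almost surely, the empirical law of the $S_{j,n}$ converges to the law of a Binomial$(n,\mu)$ variable $B_n$. Apply the Glivenko–Cantelli theorem to each group of arms with equal rates. The empirical survival function of the finishing times converges uniformly to
$$\phi_n(u)=\mathbb E\exp(-ue^{\epsilon B_n}),$$
which is continuous and strictly decreasing. Hence $(U_n)_{n\le m}$ converges in law to $(\phi_n(E_ne^{-\epsilon S_{1,n}}))_{n\le m}$, with independent exponential variables $E_n$.

Eq. (3) extends to expectations of functions with values in $[0,1]$. It passes to the weak limit for continuous functions, and then to all Borel sets by approximation. Inverting each $\phi_n$, we find that Eq. (3) holds for the laws of $(E_ne^{-\epsilon S_{1,n}})_{n\le m}$ given $S_{1,1}=1$ and given $S_{1,1}=0$.

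For any $k\ge0$, multiply the $n$-th coordinate by $e^{\epsilon(\mu(n-1)-k)}$ and subtract it from 1. The resulting laws are $Q_{k+1}$ and $Q_k$ in model (b). Along the sequence of parameters, $J(\epsilon,\sigma,m)=(1+o(1))\epsilon/\sigma$, and Eq. (2) holds because $\epsilon\sigma L\le\epsilon L/\sigma\to0$. Lemma 5 gives $\epsilon_g/\mu\ge(1-o(1))\sqrt{2\epsilon L/\sigma}$. ■
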